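# SpecSlice: Matching Optimal Transport with at Most One Draft More Than Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Draft Speculative Decoding (MDSD) offers a target language model several candidates for each token. For $m$ independent candidates from a draft distribution $q$, the best possible acceptance rate is given by Optimal Transport with Membership Cost (OTM). Sun et al. (2024) proved that their two-draft scheme, SpecHub, reaches the rate of two-draft OTM for every target when the top token has draft probability above $1/2$. We determine, for every $q$ and $m$ and to within one, how many drafts are needed to reach the rate of $m$-draft OTM for every target. If $D$ is the expected number of distinct tokens among $m$ draws from $q$, the answer is $\lceil D\rceil$ or $\lceil D\rceil+1$, and both values occur. The upper bound is attained by SpecSlice, which draws one token from each of $k$ horizontal slices of the histogram of $q$. SpecSlice is exactly lossless and takes $O(kn\log n)$ time on a vocabulary of size $n$, however large $m$ is.

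## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) speeds up a large language model without changing its output distribution. A small model proposes tokens, and the large model checks them in parallel. Offering several drafts at a position raises the chance that one is accepted. Each extra draft also adds a branch to the token tree that the large model must evaluate.

Most of the theory fixes the drafts to be independent and improves the verifier. All such methods are capped by the OTM rate of Sun et al. (2023). SpecHub (Sun et al., 2024) showed that changing the joint law of the drafts can pass this cap cheaply. Its Theorem 4 compares two designed drafts with two independent ones, provided that the top token $a$ has $q(a)>1/2$. The greedy drafts of Hu et al. (2025) extend the construction to $k$ drafts, but they too can fall below OTM when $q$ is flat.

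In this paper we ask the general question. Given $q$ and $m$, how few drafts can match $m$-draft OTM for every target? The answer is governed by

$$D_q(m)=\sum_x\bigl(1-(1-q(x))^m\bigr).$$

No scheme with fewer than $D_q(m)$ drafts succeeds, and $\lceil D_q(m)+0.582\rceil$ drafts always suffice. For some $q$, $\lceil D_q(m)\rceil$ drafts do not suffice (Theorem 1).

The upper bound comes from an explicit scheme, SpecSlice. It extends SpecHub's guarantee in three ways (Theorems 2 and 3):

- It needs no assumption on $q$ and works for any number $k$ of drafts.
- It matches OTM with any $m\le\lambda_k(q)$ drafts, where the computable number $\lambda_k(q)$ exceeds $k$ for $k\ge2$ and can be arbitrarily larger.
- Its number of drafts is within one of the best achievable by any scheme, efficient or not, on every $q$.

## 2 Background

**Speculative Sampling.** We consider one decoding step. The vocabulary $\mathcal V$ has $n$ tokens, and $p$ and $q$ are the target and draft distributions. We write $v(H)=\sum_{x\in H}v(x)$ for a vector $v$, and $t_+=\max(t,0)$.

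A *$k$-draft scheme* for $q$ has two parts. The sampler draws a set $S$ of at most $k$ tokens without knowing $p$. The verifier then sees $p$ and the drafts, and outputs a token whose law is exactly $p$. The *acceptance rate* is the probability that the output lies in $S$. Running times count real arithmetic, comparisons, $\exp$, $\log$ and uniform random draws at unit cost.

**Recursive Rejection Sampling.** RRS (Miao et al., 2024) tests independent drafts one at a time against successive residuals of $p$. Its acceptance rate is at most that of OTM, so a guarantee against OTM is also one against RRS. A variant samples without replacement (Jeon et al., 2024). We discuss that sampler in Section 5 and Appendix C.

## 3 Mathematical Formulation

We first recall the bound on OTM that we use. We then state the result on the number of drafts and explain what it requires of a sampler.

### 3.1 Optimal Transport with Membership Cost

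Let $\alpha_m(p)$ be the largest acceptance rate of any verifier given $m$ independent drafts from $q$. For a function $g$ on $[0,1]$ and a vector $d\ge0$, put

$$\Phi_g(d)=\min_{H\subseteq\mathcal V}\bigl\{d(\mathcal V\setminus H)+g(q(H))\bigr\}.$$

Let $g_m(t)=1-(1-t)^m$. An output in $H$ can be accepted only if some draft lies in $H$. Therefore

$$\alpha_m(p)\le\Phi_{g_m}(p).\tag{1}$$

Hu et al. (2025) show that equality holds. We need only the inequality.

### 3.2 The Number of Drafts

A scheme *matches $m$* if its acceptance rate is at least $\alpha_m(p)$ for every $p$. Let $k^*(q,m)$ be the least $k$ for which some $k$-draft scheme matches $m$. Throughout, $\gamma=1/(e-1)<0.582$.

**Theorem 1 (Number of Drafts).** *For every $q$ and every integer $m\ge1$,*

$$\lceil D_q(m)\rceil\le k^*(q,m)\le\lceil D_q(m)+\gamma\rceil .$$

*The lower bound holds even if the scheme only has to match RRS with $m$ drafts. For all integers $m>k\ge2$, there is a $q$ with $\lceil D_q(m)\rceil=k$ and $k^*(q,m)=k+1$.*

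*Proof.* See Appendix A. ∎

In particular, $k^*(q,m)=\lceil D_q(m)\rceil$ whenever the fractional part of $D_q(m)$ lies in $(0,1-\gamma]$.

### 3.3 Design of Sampling

Take the target $p=q(\cdot\mid H)$, where $q(H)>0$. With independent drafts, a verifier can output the first draft in $H$, or a fresh sample from $p$ if there is none. It accepts with probability $g_m(q(H))$. Hence every scheme that matches $m$ satisfies

$$\mathbb P(S\cap H=\emptyset)\le(1-q(H))^m\qquad\text{for all }H\subseteq\mathcal V.\tag{2}$$

The singletons alone force $k\ge D_q(m)$. The difficulty is to meet all the other constraints in (2) at almost no further cost, and then to verify without solving the transport problem.

## 4 SpecSlice

If $k\ge|\operatorname{supp}q|$, drafting the whole support matches every $m$. We therefore assume $1\le k<|\operatorname{supp}q|$. Let $q_1\ge q_2\ge\cdots$ be the positive entries of $q$, and let $N(y)=\#\{j:q_j>y\}$.

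**Sampling.** Choose $\lambda=\lambda_k(q)>0$ and levels $q_1=t_0>t_1>\dots>t_k=0$ such that

$$\lambda\int_{t_i}^{t_{i-1}}\bigl(N(y)-i+1\bigr)\,dy=1,\qquad i=1,\dots,k.\tag{3}$$

Appendix B.1 constructs them. The $i$-th horizontal slice of the histogram, scaled by $\lambda$, is

$$\rho_i(x)=\lambda\bigl(\min(q(x),t_{i-1})-\min(q(x),t_i)\bigr),\qquad\text{so that}\qquad\sum_i\rho_i=\lambda q.$$

For $i=1,\dots,k$, SpecSlice draws

$$\mathbb P(X_i=x\mid X_1,\dots,X_{i-1})=\rho_i(x),\qquad x\notin\{X_1,\dots,X_{i-1}\}.\tag{4}$$

These probabilities always sum to one. Each earlier draft has $q(X_j)>t_j\ge t_{i-1}$, so it fills the whole height of slice $i$. Removing the earlier drafts thus removes mass $(i-1)\lambda(t_{i-1}-t_i)$, whichever tokens they are. By (3), mass one remains.

It follows from (4) and the AM–GM inequality that

$$\mathbb P(S\cap H=\emptyset)=\prod_{i=1}^k(1-\rho_i(H))_+\le\Bigl(1-\frac{\lambda q(H)}k\Bigr)_+^k.$$

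We will see that $\lambda\ge k$, so the right side is at most $(1-q(H))^\lambda$. This is (2) for every $m\le\lambda$.

For example, $q=(0.5,0.3,0.2)$ and $k=2$ give $t_1=0.2$ and $\lambda=2.5$. The slices are $\rho_1=(0.75,0.25,0)$ and $\rho_2=(0.5,0.5,0.5)$.

**Verification.** SpecHub uses its top token as a hub that absorbs surplus probability. In SpecSlice, every draft is a hub for the later ones. After seeing $p$, the verifier uses these hubs to turn the dependent drafts into independent candidates, whose laws it may choose freely below $\rho_1,\dots,\rho_k$. A race between independent clocks then selects one candidate. Appendix B.3 gives the pseudocode.

The verifier takes a *demand* vector $0\le d\le p$, which caps how often each token is accepted. The default is $d=p$. For SpecSlice we count only tokens selected by the race as accepted, which can only understate its acceptance rate.

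**Analysis.** From now on,

$$g(t)=1-(1-\lambda t/k)_+^k.$$

**Theorem 2 (Correctness and Acceptance Rate).** *For every target $p$ and demand $0\le d\le p$, the output of SpecSlice has law $p$. It accepts each token $x$ with a probability $z(x)\le d(x)$, and $z(\mathcal V)\ge\Phi_g(d)$. Sampling and verification take $O(kn\log n)$ time.*

**Theorem 3 (Superiority over OTM).** *With $d=p$, SpecSlice matches every integer $m\le\lambda$. If $k\ge2$, its rate is strictly above $\alpha_m(p)$ whenever $\alpha_m(p)<p(\operatorname{supp}q)$. Moreover:*

*(a) Let $\tau_j=1-q_1-\dots-q_j$. Then $\lambda\ge(k-j)/\tau_j$ for $0\le j<k$. If $k\ge2$, then $\lambda>k$.*

*(b) We have $\sum_x(1-e^{-\lambda q(x)})>k-\gamma$. In particular, $\lambda>m$ whenever $k\ge D_q(m)+\gamma$.*

For $k=2$, part (a) gives $\lambda>2$ and $\lambda\ge1/(1-q(a))$. The hypothesis $q(a)>1/2$ is no longer needed, and at $q(a)=0.9$ two drafts match ten. Part (b) and Theorem 1 show that if any $k$-draft scheme matches $m$, then SpecSlice matches $m$ with $k+1$ drafts.

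The guarantee also holds token by token, so it carries over to token trees.

**Corollary 1 (Token Trees).** *Consider a finite tree in which each internal node has $m$ independent children. Suppose it is verified node by node by any lossless rule that depends on the past only through the prefix and continues into one accepted child. SpecSlice can reproduce the exact law of the emitted block, and hence the batch efficiency. At a node with draft distribution $q$, it uses at most $\min(m,\lceil D_q(m)+\gamma\rceil)$ children.*

The proofs are in Appendix B.

## 5 Comparisons in Toy Settings

The following calculations show that the usual samplers do not achieve the bound of Theorem 1, even with an optimal verifier.

**Greedy Drafts.** These consist of the top $k-1$ tokens and one sample from the rest. For $k=2$ this is SpecHub's draft set. Let $q$ be uniform on $n\ge2k$ tokens. A token outside the top $k-1$ is drafted with probability $1/(n-k+1)<1-(1-1/n)^2$. By (2), greedy drafts do not match even $m=2$. SpecSlice has $\lambda=\sum_{i=0}^{k-1}n/(n-i)\ge k$.

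**Sampling without Replacement.** Let $k\ge2$ and $q(a)=1-\tau$, and spread the mass $\tau\in(0,1)$ evenly over $M$ further tokens. As $M\to\infty$, the probability that $k$ draws without replacement miss $a$ tends to $\tau^k>\tau^{k+1}$. For large $M$ this sampler does not match $m=k+1$. SpecSlice has $\lambda\ge(k-1)/\tau$, which is unbounded as $\tau\to0$.

**Proportional Inclusion.** Consider any sampler with $\mathbb P(x\in S)=\min(1,\mu q(x))$, where $\mu$ makes these probabilities sum to $k$. Let $q$ have $m$ equal tokens and one further token of very small mass $\delta$. If $k<m$, then $\mu=k$, and the small token violates (2). Such samplers need $m$ drafts to match $m$. By the first inequality in Theorem 3(b), SpecSlice needs at most $(1-1/e)m+2$.

## 6 Related Work

**Multi-Draft Speculative Decoding.** Khisti et al. (2025) decompose the optimal verifier into a selection step followed by single-draft verification. Hu et al. (2025) give the subset formula for its rate. Thomas and Pal (2026) approximate the optimal verifier for independent drafts by convex minimization, and Chen et al. (2026) find the best sequential one. With $m$ independent drafts, none of these can exceed $\alpha_m$.

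The closest results change the sampler. They are SpecHub and the greedy drafts of Hu et al. (2025), which Weng et al. (2026) extend to joint verification of trees. The rate formula for greedy drafts implies that they match $m\le1/\tau_{k-1}$. This is the case $j=k-1$ of Theorem 3(a). We know of no earlier determination of $k^*(q,m)$ to within an additive constant.

**Survey Sampling.** Draws whose conditional probabilities do not depend on which units came earlier, and the resulting product formulas, appear in the elimination procedure of Tillé (1996). They also appear in its complement, the generalized Midzuno method (Deville and Tillé, 1998). Our sampler is of this type. What we add is the choice of slices, the comparison with $m>k$ independent draws, and the verifier. The AM–GM step is the standard one for stratified sampling. The redirection in Lemma 1 is related to Floyd's sampling algorithm (Bentley and Floyd, 1987).

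**Reduced-Form Auctions.** Selecting one of several independent candidates with prescribed probabilities is the problem studied by Border (1991). Cai et al. (2011) test feasibility by sorting. Alaei et al. (2013) assign random quantiles through majorization, and Andreyanov et al. (2026) study implementation by scores. Our race draws on these ideas. Lemma 2 is a constructive form of classical majorization (Hardy et al., 1934). We prove everything that we use.

## 7 Conclusion

The number of drafts needed to match $m$-draft OTM for every target is, to within one, the expected number of distinct tokens in $m$ independent draws, rounded up. SpecSlice achieves this bound with an exact verifier whose cost is nearly linear in the vocabulary size.

## Limitations

The results are theoretical, and we report no experiments. For $k=2$, our running time exceeds SpecHub's by a logarithmic factor. We do not claim that our verifier is optimal for the sliced drafts. Near-optimality is measured in drafts: for a fixed $k$, another scheme may match a larger $m$ than $\lambda_k(q)$. With equal $k$, SpecSlice does not beat SpecHub or sampling without replacement on every target, and Appendix C shows that no different sampler can dominate those samplers under optimal verification. Corollary 1 does not cover verifiers that merge duplicate branches or act jointly across depths.

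## A Bounds on the Number of Drafts

We prove Theorem 1.

*Upper bound.* Let $k=\lceil D_q(m)+\gamma\rceil$. If $k\ge|\operatorname{supp}q|$, draft the whole support. Otherwise apply Theorem 3(b), whose proof does not use Theorem 1.

*Lower bound.* Let $p$ be the point mass at $x$. Every lossless verifier outputs $x$, so RRS and OTM both have acceptance rate $1-(1-q(x))^m$. A scheme that matches either of them must draft $x$ at least this often. Summing over $x$ gives $k\ge\mathbb E|S|\ge D_q(m)$.

*The extra draft can be necessary.* Fix $m>k\ge2$ and put

$$\delta=\Bigl(\frac{k-1}m\Bigr)^m,\qquad\tau=\frac{k-1+\delta}m .$$

Then $0<\delta\le\tau^m<1$. Let the vocabulary consist of a token $a$ of mass $1-\tau$ and $M\ge k$ tail tokens of mass $\tau/M$ each. The expected number of distinct tail tokens in $m$ draws is

$$E_M=M\bigl(1-(1-\tau/M)^m\bigr).$$

It satisfies $E_M\le m\tau=k-1+\delta$ and tends to this value as $M\to\infty$. Since $D_q(m)=1-\tau^m+E_M$, we have $k-1<D_q(m)\le k$ for large $M$.

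Suppose a $k$-draft scheme matches $m$. If $a\notin S$, then $S$ lies inside some set of $k$ tail tokens. Applying (2) to the complements of these sets gives

$$\mathbb P(a\notin S)\le\binom Mk\Bigl(\frac{k\tau}M\Bigr)^m=O(M^{k-m}).$$

Applying (2) to each tail token gives

$$E_M\le\mathbb E|S\setminus\{a\}|\le k-1+\mathbb P(a\notin S)\le k-1+O(M^{k-m}).$$

For large $M$ this contradicts $E_M\to k-1+\delta$. Hence $k^*(q,m)>k$, and the upper bound gives $k^*(q,m)=k+1$. ∎

## B Properties of SpecSlice

### B.1 Computing the Slices

For real $t$, define

$$G_i(t)=\sum_{j\ge i}(q_j-t)_+=\int_t^\infty(N(y)-i+1)_+\,dy.$$

This function is continuous and nonincreasing, and it maps $(-\infty,q_i)$ bijectively onto $(0,\infty)$. Given $\eta>0$, set $t_0=q_1$ and define $t_i(\eta)$ by

$$G_i(t_i)=G_i(t_{i-1})+\eta.$$

Then $t_i<\min(t_{i-1},q_i)$. In particular $N(y)\ge i-1$ for $y\le t_{i-1}$, so this recursion is equation (3) with $\lambda=1/\eta$.

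By induction, each $t_i(\eta)$ with $i\ge1$ is continuous and strictly decreasing. It tends to $q_i>0$ as $\eta\to0$ and to $-\infty$ as $\eta\to\infty$. So exactly one value $\eta^*$ has $t_k(\eta^*)=0$, and we set $\lambda=1/\eta^*$.

We can find $\eta^*$ exactly. After sorting $q$, one downward sweep evaluates $t_k(\eta)$ in $O(n)$ time, and its sign compares $\eta$ with $\eta^*$. Suppose we know an interval containing $\eta^*$ on which $t_{i-1}(\eta)$ is a known affine function that crosses no $q_j$. On that interval $G_i(t_{i-1}(\eta))+\eta$ is affine and increasing. So $t_i(\eta)$ crosses the values $q_j$ at no more than $n$ explicit, sorted points. A binary search among these points takes $O(n\log n)$ time and gives an interval with the same property for $t_i$. After $k$ rounds, $t_k(\eta)=0$ is a linear equation. The total time is $O(kn\log n)$.

### B.2 Two Subroutines

The first subroutine removes the dependence between the drafts. The symbol $\bot$ means "no candidate".

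**Lemma 1 (Earlier Drafts as Hubs).** *Let $\nu_1,\dots,\nu_k$ be laws on $\mathcal V\cup\{\bot\}$ with $\nu_i(x)\le\rho_i(x)$ for all $x\in\mathcal V$. From drafts distributed as in (4), one can generate independent $Y_i\sim\nu_i$ with $Y_i\in S\cup\{\bot\}$.*

*Proof.* Let $P_i=\{X_1,\dots,X_{i-1}\}$. With probability $\nu_i(X_i)/\rho_i(X_i)$, set $Y_i=X_i$. Otherwise draw $Y_i$ from $\nu_i$ conditioned on $P_i\cup\{\bot\}$. Use fresh randomness for each $i$.

Condition on $(X_j,Y_j)_{j<i}$. Then $X_i$ still has the law (4), so each token $x\notin P_i$ is produced with probability $\nu_i(x)$. The second branch has probability $\nu_i(P_i\cup\{\bot\})$, so it gives the remaining outcomes their correct probabilities. The conditional law of $Y_i$ is therefore always $\nu_i$, which proves independence. ∎

The second subroutine shares a resource of decreasing value among several requests.

**Lemma 2 (Allocation).** *Let $w:[0,\infty)\to[0,1]$ be nonincreasing, and let $F(t)=\int_0^tw$. Let requests $j=1,\dots,M$ have finite capacities $c_j>0$ and demands $a_j\ge0$, ordered so that $r_j=a_j/c_j$ is nonincreasing. Put $C_j=c_1+\dots+c_j$. There are step functions $\varphi_j\ge0$ with*

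$$\sum_j\varphi_j\le1,\qquad\int\varphi_j\le c_j,\qquad\int\varphi_jw\le a_j,$$

$$\sum_j\int\varphi_jw\ \ge\ \min_{0\le s\le M}\Bigl\{F(C_s)+\sum_{j>s}a_j\Bigr\}.$$

*They have $O(M)$ steps in total and can be computed from the values $F(C_j)$ in $O(M)$ time.*

*Proof.* Regard $I_l=[C_{l-1},C_l)$ as a block holding $c_l$ units of stock. Its *rate* is the mean of $w$ on $I_l$, so the rates are nonincreasing in $l$. Append a fictitious block with rate $0$ and unlimited stock. When request $j$ takes $v$ units from block $l\le M$, we add $(v/c_l)\mathbf 1_{I_l}$ to $\varphi_j$. This raises $\int\varphi_j$ by $v$ and raises $\int\varphi_jw$ by $v$ times the rate. Units taken from the fictitious block are discarded.

Serve the requests in order. A request with $r_j=0$ takes nothing. Any other request takes exactly $c_j$ units as follows. Call the first nonempty block of rate below $r_j$ the *low block*.

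- If the first nonempty block has rate at least $r_j$, take from it and from the low block in the proportion that gives mean rate $r_j$.
- Otherwise take from the low block alone, and call the request *short*.

Repeat this choice whenever a block empties. The three upper bounds follow at once, and a request that is not short receives exactly $a_j$.

Let $s$ be the last short request. If there is none, the lower bound holds with $s=0$. Once request $s$ is served, all blocks of rate at least $r_s$ are empty. Since $r_j\ge r_s$ for $j\le s$, the blocks of rate below $r_s$ have so far served only as low blocks, and so they have been consumed in order. The first $s$ requests have therefore consumed exactly the first $C_s$ units of stock, and together they receive $F(C_s)$. Each later request receives its full demand. This proves the lower bound.

The first nonempty block and the low block only move forward. Each step empties a block or finishes a request. This gives the bounds on size and time. ∎

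### B.3 Pseudocode Implementation of SpecSlice

The inputs are $p$, the demand $d$, the slices $\rho_i$, and the drafts $X_1,\dots,X_k$. Steps 1–4 do not use the drafts.

**Step 1. Split the demand.** Let $\mathcal V_i=\operatorname{supp}\rho_i$. For $x\in\mathcal V_i$, set

$$d_i(x)=d(x)\,\frac{\rho_i(x)}{\lambda q(x)}.$$

List $\mathcal V_i$ as $x_{i,1},x_{i,2},\dots$ in nonincreasing order of $d_i/\rho_i$. Put $R_{i,j}=\sum_{l\le j}\rho_i(x_{i,l})$. Call the pair $(i,j)$ *early* if $R_{i,j}<1$, and *late* otherwise. Let $L_i$ be the total $d_i$-demand of the late pairs of slice $i$.

**Step 2. Share out time.** Apply Lemma 2 with $w(t)=e^{-t}$ to all early pairs, sorted as the lemma requires. The pair $(i,j)$ has demand $d_i(x_{i,j})$ and capacity

$$\ell_{i,j}=\log\frac{1-R_{i,j-1}}{1-R_{i,j}}.$$

Call the resulting functions $\varphi_{i,j}$, and let $\psi=1-\sum_{i,j}\varphi_{i,j}$ be the unused share.

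Next cut consecutive intervals from $[0,\infty)$, one for each $i=1,\dots,k$, and let $\psi_i$ be the restriction of $\psi$ to the $i$-th. End that interval when $\int\psi_ie^{-t}dt$ reaches $L_i$. If this never happens, the interval extends to infinity and the later ones are empty. Set

$$h_i=\psi_i+\sum_j\varphi_{i,j}\quad(1\le i\le k),\qquad h_0=1-\sum_{i=1}^kh_i.$$

**Step 3. Define the race.** For $0\le i\le k$, let

$$\Lambda_i(t)=\int_0^th_i,\qquad\theta_i(u)=\inf\{t\ge0:\Lambda_i(t)\ge-\log(1-u)\}.$$

Here $\theta_i(u)=\infty$ if the set is empty or $u\ge1$. Given independent uniform $U_0,\dots,U_k\in(0,1)$, clock $i$ rings at time $T_i=\theta_i(U_i)$. The first clock to ring wins. Let $w_i(u)=\mathbb P(i\text{ wins}\mid U_i=u)$ for $u<1$, and $w_i(u)=0$ for $u\ge1$.

**Step 4. Attach tokens to clocks.** For each $i\ge1$, apply Lemma 2 with $w=w_i$ to the tokens $x_{i,1},x_{i,2},\dots$, with capacities $\rho_i(x)$ and demands $d_i(x)$. Call the resulting functions $\chi_{i,x}$.

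Define a joint law of $(Y_i,U_i)$ as follows. The variable $U_i$ is uniform. Given $U_i$, we have $Y_i=x$ with probability $\chi_{i,x}(U_i)$, and $Y_i=\bot$ with the remaining probability. Let $\nu_i$ be the law of $Y_i$, and set

$$z(x)=\sum_{i:\,x\in\mathcal V_i}\int\chi_{i,x}w_i.$$

**Step 5. Decide.** Generate $Y_1,\dots,Y_k$ from the drafts by Lemma 1. Draw each $U_i$ from its conditional law given $Y_i$, and draw $U_0$ uniformly, all with fresh randomness. If a clock $i\ge1$ wins and $Y_i\ne\bot$, accept and output $Y_i$. Otherwise output a sample from $(p-z)/(1-z(\mathcal V))$.

### B.4 Correctness

We prove all of Theorem 2 except the bound on $z(\mathcal V)$.

The clocks of Step 3 are independent, with $\mathbb P(T_i>t)=e^{-\Lambda_i(t)}$, and $\sum_{i=0}^k\Lambda_i(t)=t$. So almost surely there is a unique winner, and it rings at a finite time. Clock $i$ wins at time $t$ with density $h_i(t)e^{-t}$. Since $\theta_i$ is nondecreasing, $w_i$ is nonincreasing, as Step 4 requires. Its integral is

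$$F_i(u)=\int_0^uw_i=\mathbb P(i\text{ wins},\ U_i\le u)=\int_0^{\theta_i(u)}h_i(t)e^{-t}\,dt.\tag{5}$$

Lemma 2 gives $\nu_i(x)=\int_0^1\chi_{i,x}\le\rho_i(x)$, so Lemma 1 applies. The pairs $(Y_i,U_i)$ in Step 5 are therefore independent and have the laws of Step 4. An accepted token is always a draft, and token $x$ is accepted with probability

$$z(x)\le\sum_{i:\,x\in\mathcal V_i}d_i(x)\le d(x)\le p(x).$$

The residual is used with probability $1-z(\mathcal V)$ and supplies the missing mass $p-z$. Hence the output has law $p$.

For the running time, there are at most $kn$ pairs, and $k\le n$, so sorting them takes $O(kn\log n)$ time. The functions $h_i$ have $O(kn)$ steps in total. The cuts in Step 2 and the values (5) needed in Step 4 are found by sweeping over these steps, with one closed-form calculation at each step or query. The calls to Lemma 2 and all sampling take $O(kn)$ time. Appendix B.1 covers the slices.

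### B.5 Acceptance Rate

Define

$$\beta=\min_{H_1\subseteq\mathcal V_1,\dots,H_k\subseteq\mathcal V_k}\Bigl\{1-\prod_i(1-\rho_i(H_i))_++\sum_id_i(\mathcal V_i\setminus H_i)\Bigr\},\qquad B_i=\int_0^\infty h_ie^{-t}\,dt.$$

We show that

$$z(\mathcal V)\ \ge\ \sum_{i=1}^kB_i\ \ge\ \beta\ \ge\ \Phi_g(d).$$

*First inequality.* By Lemma 2 as used in Step 4, it suffices to prove, for every $i\ge1$ and $0\le j\le|\mathcal V_i|$, that

$$F_i(R_{i,j})+\sum_{l>j}d_i(x_{i,l})\ge B_i.\tag{6}$$

If $R_{i,j}\ge1$, then $F_i(R_{i,j})=B_i$ by (5).

Otherwise put $f=\sum_{l\le j}\varphi_{i,l}$. Then $0\le f\le h_i$ and

$$\int f\le\sum_{l\le j}\ell_{i,l}=-\log(1-R_{i,j}).$$

Because $e^{-t}$ is decreasing, the restriction of $h_i$ to $[0,\theta_i(R_{i,j}))$ maximizes $\int fe^{-t}$ among functions with these two properties. By (5), $\int fe^{-t}\le F_i(R_{i,j})$. The difference $h_i-f$ consists of $\psi_i$ and the remaining $\varphi_{i,l}$. By Step 2, $\int(h_i-f)e^{-t}\le\sum_{l>j}d_i(x_{i,l})$. Adding the two bounds gives (6).

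*Second inequality.* Let $b=\sum_{i,j}\int\varphi_{i,j}e^{-t}$. Since $\int\psi e^{-t}=1-b$, Step 2 gives

$$\sum_{i=1}^kB_i=\min\Bigl(1,\ b+\sum_iL_i\Bigr).$$

The choice $H_i=\mathcal V_i$ shows that $\beta\le1$. It remains to show that $b+\sum_iL_i\ge\beta$.

Lemma 2 provides a set $J$ of early pairs such that, with $H_i=\{x_{i,j}:(i,j)\in J\}$,

$$b+\sum_iL_i\ \ge\ 1-\prod_{(i,j)\in J}e^{-\ell_{i,j}}+\sum_id_i(\mathcal V_i\setminus H_i).$$

For $(i,j)\in J$, let $R'_{i,j}\le R_{i,j-1}$ be the $\rho_i$-mass of the tokens of $H_i$ that precede $x_{i,j}$. Then

$$e^{-\ell_{i,j}}=1-\frac{\rho_i(x_{i,j})}{1-R_{i,j-1}}\le1-\frac{\rho_i(x_{i,j})}{1-R'_{i,j}}.$$

For fixed $i$, the product of the right sides telescopes to $1-\rho_i(H_i)$. This proves the second inequality.

*Third inequality.* Fix $H_1,\dots,H_k$. Define $\xi\in[0,1]^{\mathcal V}$ by

$$\xi(x)=\frac1{\lambda q(x)}\sum_{i:\,x\in H_i}\rho_i(x)\quad\text{if }q(x)>0,\qquad\xi(x)=1\quad\text{if }q(x)=0.$$

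We have $\prod_i(1-\rho_i(H_i))_+\le\bigl(1-\frac1k\sum_i\rho_i(H_i)\bigr)_+^k$. This is trivial if a factor vanishes, and it is AM–GM otherwise. So the expression defining $\beta$ is at least

$$g\Bigl(\sum_x\xi(x)q(x)\Bigr)+\sum_x(1-\xi(x))\,d(x).$$

Since $g$ is concave, this is a concave function of $\xi$. Its minimum over the cube is attained at a vertex, and that minimum is $\Phi_g(d)$. This completes the proof of Theorem 2. ∎

### B.6 Superiority over OTM

*Proof of Theorem 3(a).* Summing (3) over $i>j$ gives

$$\frac{k-j}\lambda=\sum_{i>j}\int_{t_i}^{t_{i-1}}(N(y)-i+1)\,dy\le\int_0^\infty(N(y)-j)_+\,dy=\tau_j.$$

For $j=0$ and $k\ge2$, the inequality is strict on slice $2$. Hence $\lambda>k$.

*Proof of Theorem 3(b).* For $y$ in slice $i$, define

$$\varepsilon(y)=\lambda\int_y^{t_{i-1}}(N(u)-i+1)\,du,\qquad K(y)=i-1+\varepsilon(y).$$

By (3), $K$ is continuous and piecewise linear on $[0,t_0]$, with $K(0)=k$ and $K(t_0)=0$. Away from finitely many points, $-K'=\lambda(N-K+\varepsilon)$. Equivalently,

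$$-(Ke^{-\lambda y})'=\lambda e^{-\lambda y}(N+\varepsilon).$$

Integrating over $[0,t_0]$ gives the identity

$$k=\sum_x\bigl(1-e^{-\lambda q(x)}\bigr)+\int_0^{t_0}\lambda e^{-\lambda y}\varepsilon(y)\,dy.\tag{7}$$

We bound the last integral one slice at a time. Let $u_i=\min(t_{i-1},q_i)$, which exceeds $t_i$. On $(u_i,t_{i-1})$ we have $N=i-1$, so $\varepsilon=0$. On $(t_i,u_i)$ we have $N\ge i$, so (3) gives $T:=\lambda(u_i-t_i)\le1$.

On $[t_i,u_i]$ the function $\varepsilon$ is convex, because $N$ is nonincreasing. Its endpoint values are $1$ and $0$. Hence

$$\varepsilon(y)\le v:=\frac{u_i-y}{u_i-t_i}.$$

In the variable $v\in[0,1]$, the weight $e^{-\lambda y}$ is proportional to $e^{Tv}$. The mean of $v$ under this weight increases with $T$, since its derivative is a variance. At $T=1$ it equals

$$\frac{\int_0^1ve^v\,dv}{\int_0^1e^v\,dv}=\frac1{e-1}=\gamma.$$

So the last integral in (7) is at most $\gamma\int_0^{t_0}\lambda e^{-\lambda y}dy<\gamma$. This proves the first claim of (b).

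If $k\ge D_q(m)+\gamma$, then

$$\sum_x\bigl(1-e^{-mq(x)}\bigr)\le D_q(m)\le k-\gamma<\sum_x\bigl(1-e^{-\lambda q(x)}\bigr),$$

and therefore $m<\lambda$.

*Proof of the comparison with OTM.* By (a), $\lambda/k\ge1$. Bernoulli's inequality gives $(1-\lambda t/k)_+\le(1-t)^{\lambda/k}$ on $[0,1]$. Hence $g\ge g_m$ for every $m\le\lambda$. By Theorem 2 and (1), the acceptance rate is at least

$$\Phi_g(p)\ge\Phi_{g_m}(p)\ge\alpha_m(p).$$

If $k\ge2$, then $\lambda>k$, and $g>g_m$ on $(0,1)$. Let $H$ attain the minimum in $\Phi_g(p)$. If $0<q(H)<1$, then $\Phi_g(p)>\Phi_{g_m}(p)$. If $q(H)\in\{0,1\}$, then $\Phi_g(p)\ge p(\operatorname{supp}q)$. In both cases the rate exceeds $\alpha_m(p)$ whenever $\alpha_m(p)<p(\operatorname{supp}q)$. ∎

*Proof of Corollary 1.* Fix a prefix, and let $d(x)$ be the probability that the given rule accepts a child carrying $x$. Then $d\le p$, and $d(H)\le g_m(q(H))$ for every $H$. Let $k=\min(m,\lceil D_q(m)+\gamma\rceil)$.

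If $k\ge|\operatorname{supp}q|$, draft the support, accept $x$ with probability $d(x)$, and otherwise sample from the normalized residual $p-d$. If $k<|\operatorname{supp}q|$, Theorem 3 gives $\lambda\ge m$. Then $d(H)\le g(q(H))$ for all $H$, so $\Phi_g(d)=d(\mathcal V)$. Theorem 2 with demand $d$ now forces $z=d$.

In either case, both methods accept $x$ and continue with probability $d(x)$. Both emit $x$ and stop with probability $p(x)-d(x)$. Induction on the depth finishes the proof. ∎

## C A Discussion on Other Baselines

Our comparison, like that of Sun et al. (2024), is with independent drafts. No such comparison is possible, at equal $k$, with a sampler that already returns $k$ distinct tokens.

**Proposition 1.** *Let $W$ be a random set of exactly $k$ tokens. Suppose that, for every target, a $k$-draft scheme with draft set $S$ accepts at least as often as the optimal verifier for $W$. Then $S$ and $W$ have the same law.*

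*Proof.* Fix a nonempty $H$. Let $Z$ be the first element of $W\cap H$ in some fixed order, or a fixed element of $H$ if the intersection is empty. Take $p$ to be the law of $Z$. Outputting $Z$ is a verifier for $W$ with rate $\mathbb P(W\cap H\ne\emptyset)$. Since $p$ is supported on $H$,

$$\mathbb P(S\cap H\ne\emptyset)\ge\mathbb P(W\cap H\ne\emptyset).$$

Summing over singletons shows that $|S|=k$ almost surely.

Put $\Delta(H)=\mathbb P(H\subseteq S)-\mathbb P(H\subseteq W)$, and suppose that $\Delta$ vanishes on all sets of size below $j$. Inclusion–exclusion and the display give $(-1)^{j-1}\Delta(H)\ge0$ for every $H$ of size $j$. These differences sum to $\binom kj-\binom kj=0$, so they all vanish. Induction up to $j=k$ proves the claim. ∎

The proposition also applies when $W$ is the draft set of SpecSlice. Under optimal verification, no other law of $k$ drafts dominates it.
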